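# A Sharp Friction Threshold for Mass Sharing in Swarm-Based Inertial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swarm-based inertial method of Gu and Wang, damped agents pass mass to whichever of them is currently lowest. An agent that alone attains the best limiting value collects all the mass. We ask what happens when several agents attain this value, as they must for a strongly convex objective. For solutions that decay more slowly than an explicit multiple of the friction $R$, we find a sharp threshold $R_c$. If $R\le R_c$, the masses converge, and these agents share them in proportion to weight times curvature. If $R>R_c$, the masses do not converge, except from a null set of initial states. When all agents reach the same value, $R_c=1$ for every dimension, swarm size and objective. The proof rests on a one-parameter family of exact monotonicity formulas. For strongly convex objectives and small weights, we verify the decay hypothesis from the initial data.

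## 1. Introduction

Multi-agent methods for nonconvex optimization let the progress of one agent influence the motion of the others. In swarm-based gradient descent [2, 3], this influence is carried by a mass that flows toward the lowest agent and controls the step sizes. Swarm-based simulated annealing [4] uses masses to control noise. The convergence theorems for these methods concern the leading agents or a mean-field limit.

Gu and Wang [1] combined mass transfer with heavy-ball dynamics [5, 6]. Their swarm-based inertial (SBI) system is
$$
\dot x_i=v_i,\qquad
\dot v_i=-\Big(R+\frac{\dot m_i}{2(m_i+\epsilon)}\Big)v_i-\frac{w_i}{m_i+\epsilon}\nabla F(x_i),\qquad 1\le i\le N, \tag{1}
$$
together with a mass equation recalled in §2. Theorem 3.1 of [1] identifies the linearly stable states, in which the best agent holds all the mass. It assumes that no two agents have the same limiting value of $F$. This assumption fails as soon as two agents enter the same well.

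We therefore ask: *where does the mass go when several agents share the best value?* An agent that takes the lead becomes heavier and slows down, so the others can overtake it. The competition might produce a winner, a stable division of the mass, or endless oscillation. Linearization does not decide the matter, because the vector field is discontinuous at the limit.

Let $\Delta$ be the gap between the worst and best limiting values, let $p$ be the mass-transfer exponent, and set
$$
R_c=\Big(\frac{\epsilon}{\Delta+\epsilon}\Big)^p. \tag{2}
$$
Theorem 3.1 shows that, for slowly decaying solutions, the masses converge when $R\le R_c$. Every agent at the best value then keeps a positive share, which is given by a formula. When $R>R_c$, the masses converge only from a null set of initial states. Theorem 4.1 verifies the slow decay for strongly convex objectives with small weights. There $R_c=1$, which is exactly the default friction in the experiments of [1].

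For two agents, a persistent tie is a second-order sliding mode of a relay system. The local stability of such modes is classical [7, 8, 9]. Lemma 3.5 is a many-agent, nonlinear counterpart of the chattering estimates in that literature. Such estimates do not show that a solution approaches the sliding mode, and their leading term vanishes at $R=R_c$.

Our main tool resolves both difficulties. It is a family of functionals, indexed by a real exponent, that are monotone along every solution of the limiting system when $R\le R_c$. They have no fixed sign, and the exponent at which their eventual sign changes determines the limit. The cross term in these functionals is familiar from heavy-ball Lyapunov functions. The selection of an eigenvalue by a decay rate is in the spirit of the Dirichlet quotients of Foias and Saut [10]. We know of no earlier result on the limiting masses of SBI agents that share a value.

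In §2 we recall the SBI system and its basic properties. In §3 we prove the monotonicity formulas and the threshold. We treat strongly convex objectives in §4 and conclude in §5.

## 2. Swarm-based inertial method

Throughout, $F\in C^3(\mathbb R^d)$ is coercive and has nondegenerate critical points. The parameters $R,\epsilon,p,w_i$ are positive. Write
$$
F_i=F(x_i),\quad F_-=\min_iF_i,\quad F_+=\max_iF_i,\quad M_i=m_i+\epsilon,\quad u_i=\sqrt{M_i}\,v_i .
$$
In these variables, the system of [1] reads
$$
\dot x_i=\frac{u_i}{\sqrt{M_i}},\qquad
\dot u_i=-Ru_i-\frac{w_i\nabla F(x_i)}{\sqrt{M_i}},\qquad
\dot m_i=\lambda\alpha_i-\phi_im_i, \tag{3}
$$
where $m_i\ge0$, $\sum_i m_i=1$, and
$$
\phi_i=\eta_i^p,\qquad \eta_i=\frac{F_i-F_-+\epsilon}{F_+-F_-+\epsilon},\qquad \lambda=\sum_j\phi_jm_j .
$$
Agents are neither merged nor removed.

An agent with $F_i=F_-$ is a *leader*. A *solution* is a locally Lipschitz curve that satisfies (3) almost everywhere, for some measurable probability vector $\alpha(t)$ supported on the leaders. This definition allows every tie-breaking rule and gives existence by the theory of differential inclusions [11]. The same convexification is used for particle swarms in [12].

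Identities between derivatives are understood almost everywhere. In particular, $\dot F_-=\sum_i\alpha_i\dot F_i$. The energy law of [1] is
$$
E_i=\tfrac12\|u_i\|^2+w_iF_i,\qquad \dot E_i=-R\|u_i\|^2. \tag{4}
$$

**Lemma 2.1.** *Every solution is global and bounded. Moreover, $u_i\to0$ and $x_i\to x_i^\star$, where $x_i^\star$ is a critical point of $F$.*

*Proof.* By (4), the solution is bounded and $u_i\in L^2$. Since $\dot u_i$ is bounded, $u_i\to0$. Integrating the equation for $u_i$ over $[t,t+1]$ then gives $\nabla F(x_i(t))\to0$. The limit set of $x_i$ is connected, and the critical points are isolated. ∎

The next proof uses the avoidance argument for flows with bounded compression; compare [13].

**Lemma 2.2.** *For almost every initial state $(x,v,m)$, the solution is unique, and the times at which two agents have equal values are isolated.*

*Proof.* Let $\Sigma$ be the closed set of states in which $F_i=F_j=F_l$ for three agents, or $F_i=F_j$ and $\dot F_i=\dot F_j$ for two agents. Here $\dot F_i=(\nabla F(x_i),u_i)/\sqrt{M_i}$. In either case the two equations have independent differentials, unless two of the agents are at critical points. Hence $\Sigma$ is covered by countably many compact pieces $\Sigma'$ of $C^1$ submanifolds of codimension at least two.

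Outside $\Sigma$, ties are transversal crossings, so solutions are unique in both time directions. Between crossings, the vector field is locally Lipschitz with divergence at least $-N(dR+1)$. A crossing preserves volume, because the switching surface depends only on $x$ and $\dot x$ is continuous.

Fix a piece $\Sigma'$, a compact set of initial states outside $\Sigma$, and a finite time interval. A solution that first meets $\Sigma$ in $\Sigma'$ is within $C\delta$ of $\Sigma'$ at an earlier time of the form $n\delta$. This neighborhood has volume $O(\delta^2)$, and there are $O(1/\delta)$ such times. The corresponding initial states therefore have outer measure $O(\delta)$. Let $\delta\to0$ and take a countable union. ∎

## 3. Agents that share the best value

Fix a solution. Let $S$ be the set of agents that minimize $F(x_i^\star)$, and put $k=|S|$. Subtract a constant from $F$ so that this minimal value is zero. Let $\Delta=\max_jF(x_j^\star)$, and define $R_c$ by (2).

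An agent outside $S$ eventually stops leading, so
$$
m_j\to0,\ \ \dot m_j\to0\quad(j\notin S),\qquad \phi_i\to R_c\quad(i\in S),\qquad \lambda\to R_c. \tag{5}
$$
This settles the case $k=1$. For the rest of this section, sums run over $S$ unless indicated otherwise, and we assume:

**(A)** $k\ge2$, and for each $i\in S$ every eigenvalue $\mu$ of $A_i=\nabla^2F(x_i^\star)$ satisfies $4w_i\mu\ge\epsilon R^2$.

Thus these limits are local minima, and the safeguard $\epsilon$ is small. Let $K\ge1$ be the largest condition number of the matrices $A_i$, $i\in S$. We call the solution *slow* if
$$
\limsup_{t\to\infty}\frac1t\log\sum_iE_i(t)>-\frac RK. \tag{6}
$$
When $K=1$, as in one dimension, this says that the energy decays at a smaller exponential rate than that of an underdamped oscillator with friction $R$.

### 3.1. A family of monotonicity formulas

Magnifying the motion near the points $x_i^\star$ leads to the limiting system
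$$
\dot x_i=\frac{u_i}{\sqrt{M_i}},\qquad
\dot u_i=-Ru_i-\frac{w_iA_ix_i}{\sqrt{M_i}},\qquad
\dot m_i=R_c(\alpha_i-m_i),\qquad i\in S. \tag{7}
$$
In this subsection, $\sum m_i=1$ and $F_i=\frac12(A_ix_i,x_i)$. Leaders and energies refer to these quadratic values. Note that an agent with $(x_i,u_i)=0$ at one time vanishes at all times.

For $q\ge1$, put $c_q=(1-\frac1{2q})^{q-1}$ and
$$
\widetilde E_i=\tfrac12(A_iu_i,u_i)+\tfrac{w_i}2\|A_ix_i\|^2,\qquad
Z_i=\Big(\frac{E_i}{w_i}\Big)^{q-1}\widetilde E_i,\qquad
D_q=\frac1q\sum_im_i(F_i^q-F_-^q)\ge0.
$$
Our functional is
$$
\mathcal L_q=\sum_i\Big[\sqrt{M_i}\,F_i^{q-1}(A_ix_i,u_i)+\frac{2c_q}{R}Z_i\Big]+\frac{R_c}2D_q. \tag{8}
$$
It is homogeneous of degree $2q$ in $(x,u)$.

For a nonzero agent, whose index we omit, define
$$
s=\frac{\|u\|^2}{2E},\qquad \tilde s=\frac{(Au,u)}{2\widetilde E},\qquad \rho=\frac{(Ax,u)^2}{4F\widetilde E},
$$
with $\rho=0$ when $x=0$, and set
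$$
\Theta=(1-s)^{q-1}\big[2\tilde s-1+2(q-1)\rho\big]-c_q\big[2\tilde s-1+2(q-1)s\big].
$$
For a zero agent, set $\Theta=0$.

**Lemma 3.1.** *Every solution of (7) satisfies*
$$
\dot{\mathcal L}_q+R\mathcal L_q=\frac{R_c}{2}(R-R_c)D_q+2\sum_iZ_i\Theta_i. \tag{9}
$$

*Proof.* The function $\Psi_i=F_i^q/q$ is $C^2$ in $x_i$. The first term in (8) is $X_i=\sqrt{M_i}\,(\nabla\Psi_i,u_i)=M_i\dot\Psi_i$. Omitting the index, we have
$$
\dot X+RX=\tfrac12\dot m\dot\Psi+F^{q-1}\big[(Au,u)-w\|Ax\|^2\big]+(q-1)F^{q-2}(Ax,u)^2 ,
$$
where the last term is zero at $x=0$. Since $F=(1-s)E/w$ and $w\|Ax\|^2=2(1-\tilde s)\widetilde E$, this becomes
$$
\dot X+RX=\tfrac12\dot m\dot\Psi+2Z(1-s)^{q-1}\big[2\tilde s-1+2(q-1)\rho\big].
$$
Next, $\dot E=-2RsE$ and $\dot{\widetilde E}=-2R\tilde s\widetilde E$. Hence
$$
\dot Z+RZ=-RZ\big[2\tilde s-1+2(q-1)s\big].
$$
Finally, the mass equation gives
$$
\dot D_q=\sum_i\dot m_i\Psi_i+\sum_i(m_i-\alpha_i)\dot\Psi_i=-R_cD_q-\frac1{R_c}\sum_i\dot m_i\dot\Psi_i .
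$$
When these identities are combined according to (8), the terms $\dot m_i\dot\Psi_i$ cancel, and (9) follows. ∎

**Lemma 3.2.** *If $q>K$, then $\Theta\le0$. For a nonzero agent, equality requires $s=\tilde s=\rho=1/(2q)$.*

*Proof.* If $s=1$, then $\tilde s=1$ and $\Theta=-c_q(2q-1)<0$. So assume $s<1$. The bound on the condition number and two applications of the Cauchy–Schwarz inequality give
$$
\frac sq\le\tilde s\le qs,\qquad \rho\le\tilde s,\qquad \rho\le\frac{s(1-\tilde s)}{1-s}. \tag{10}
$$
Write $f=(1-s)^{q-1}$, $c=c_q$, $s_*=1/(2q)$ and $B=2\tilde s-1+2(q-1)s$. Then $f-c$ has the sign of $s_*-s$, and
$$
\Theta=(f-c)B-2(q-1)f(s-\rho). \tag{11}
$$

*Case 1: $\tilde s\le s$.* By (10), $\Theta\le h(\tilde s)$, where $h$ is the affine function
$$
h(\theta)=f(2q\theta-1)-c\big(2\theta-1+2(q-1)s\big).
$$
We have $h(s)=(f-c)(2qs-1)\le0$, with equality only if $s=s_*$.

If $s\le\frac12$, then $f\ge e^{-2(q-1)s}\ge1-2(q-1)s$, so $h(0)\le(c-1)f<0$. If $s>\frac12$, then $q+1/q>2$ gives $h(s/q)<(f-c)(2s-1)<0$.

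In both situations $h(\tilde s)\le0$, with equality only if $\tilde s=s=s_*$. By (11), $\Theta=0$ then also forces $\rho=s$.

*Case 2: $\tilde s>s$.* By (10), $s>0$ and $s-\rho\ge s(\tilde s-s)>0$.

If $s\ge s_*$, then $f\le c$ and $B>0$. If $s\le1/(4q-2)$, then $f>c$ and $B\le(4q-2)s-1\le0$. In both ranges, (11) gives $\Theta<0$.

In the remaining range $1/(4q-2)<s<s_*$,
$$
1-\frac cf\le\log\frac fc\le(q-1)\frac{s_*-s}{1-s_*}=(q-1)\frac{1-2qs}{2q-1}\le(q-1)s .
$$
Therefore
$$
\Theta\le(f-c)(2qs-1)+2(\tilde s-s)\big[f-c-(q-1)fs\big]<0. \qquad ∎
$$

We call a solution of (7) *balanced with rate $r\in(0,R/2)$* if all the $F_i$ are equal and positive, and
$$
A_ix_i=\mu_ix_i,\qquad v_i=-rx_i,\qquad M_i=\frac{w_i\mu_i}{r(R-r)}>\epsilon \tag{12}
$$
for some eigenvalues $\mu_i$ of $A_i$. Summing the masses gives
$$
(1+k\epsilon)\,r(R-r)=\sum_iw_i\mu_i. \tag{13}
$$
Only finitely many rates and mass vectors can occur.

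**Lemma 3.3.** *Let $q>K$, and consider a solution of (7) with $(x,u)\ne0$. Suppose that $R\le R_c$ or that its masses are constant. Then $e^{Rt}\mathcal L_q$ is nonincreasing. If it is constant on an interval, the solution is balanced there with rate $r=R/(2q)$.*

*Proof.* If the masses are constant, then $\alpha=m$. All the mass is then on leaders, so $D_q=0$. Monotonicity thus follows in both cases from Lemmas 3.1 and 3.2.

On an interval of constancy, each nonzero agent has $s=\tilde s=\rho=1/(2q)$. Both Cauchy–Schwarz bounds in (10) are equalities, so $u$ is parallel to both $x$ and $Ax$. Thus $Ax=\mu x$ and $u=-zx$, with $z^2=w\mu/(2q-1)$. The eigenvalue $\mu$ is constant by continuity.

Since $F=(1-s)E/w$ and $\dot E=-2rE$, we have $\dot F=-2rF$. Hence $z=r\sqrt M$, which yields
$$
v=-rx,\qquad M=\frac{w\mu}{r(R-r)}>\frac{4w\mu}{R^2}\ge\epsilon .
$$
Each nonzero agent therefore has constant positive mass. It satisfies $\alpha_i=m_i>0$, so it is a leader. Its value is positive, and hence no agent is zero. ∎

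**Remark 3.1.** For $q=1$ we have $\Theta=0$, so $e^{Rt}\mathcal L_1$ is conserved when $R=R_c$. For two agents and a quadratic objective, (3) is exactly (7) with $R_c=1$. In that setting, the default friction $R=1$ of [1] produces a conservation law that survives every change of leader.

### 3.2. The friction threshold

We return to (3) and a slow solution. Put $Y=(x_i-x_i^\star,u_i)_{i\in S}$. Since $\|\dot Y\|\le C\|Y\|$, the vector $Y$ never vanishes. For large $t$, the quantities $\sum E_i$ and $\|Y\|^2$ are comparable.

For any $t_n\to\infty$, a subsequence of
$$
\Big(\frac{Y(t_n+\cdot)}{\|Y(t_n)\|},\ \big(m_i(t_n+\cdot)\big)_{i\in S}\Big)
$$
converges locally uniformly on $\mathbb R$, while $\alpha(t_n+\cdot)$ converges weak-$*$. Not being a leader is an open condition, so the limit of $\alpha$ is supported on the limiting leaders. By (5), we obtain a nonzero solution of (7). We call it a *limit solution*.

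**Lemma 3.4.** *Suppose that the solution is slow, and that either $R\le R_c$ or its masses converge. Then all its limit solutions are balanced, with the same rate and the same masses.*

*Proof.* Lemma 3.3 applies to every limit solution. Call $q>K$ *regular* if $R/(2q)$ is not the rate of a balanced solution. All but finitely many $q>K$ are regular. Set $\ell_q(t)=e^{Rt}\mathcal L_q(Y(t),m(t))$, where (8) is evaluated with the quadratic values of §3.1.

For regular $q$, there is $\delta>0$ such that, for all large $t$,
$$
\ell_q(t')\le\ell_q(t)-\delta e^{Rt}\|Y(t)\|^{2q}\qquad\text{whenever } t+1\le t'\le t+2. \tag{14}
$$
Otherwise, homogeneity would produce a limit solution with $e^{R\theta}\mathcal L_q(\theta)\ge\mathcal L_q(0)$ for some $\theta\in[1,2]$. This contradicts Lemma 3.3.

By iterating (14), we see that $\ell_q$ is either eventually negative or eventually positive. In the positive case, summation gives $\sum_ne^{Rn}\|Y(n)\|^{2q}<\infty$, so the left side of (6) is at most $-R/q$. Since the solution is slow, $\ell_q$ is eventually negative for every regular $q$ close enough to $K$.

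For large $q$, on the other hand, $\mathcal L_q$ is positive on all nonzero states. Indeed, $c_q\ge\frac12$ for $q\ge2$, while
$$
|X_i|\le CZ_i\max_{0\le s\le1}\sqrt s\,(1-s)^{q-1}.
$$
Here $C$ is independent of $q$, and the maximum tends to zero as $q\to\infty$.

Let $q_*\in(K,\infty)$ be the supremum of the regular $q$ for which $\ell_q$ is eventually negative. On every limit solution, $\mathcal L_q\le0$ along a sequence of exponents tending to $q_*$, and $\mathcal L_q\ge0$ for every regular $q>q_*$. Continuity in $q$ gives $\mathcal L_{q_*}\equiv0$.

By Lemma 3.3, every limit solution is balanced with rate $R/(2q_*)$. The limit set of $m(t)$ is then finite and connected, so it is a single point. ∎

**Lemma 3.5.** *Suppose that all limit solutions are balanced with rate $r$ and masses $m_i^\star$. Put $y_i=\log(F_i/F_-)$ for $i\in S$. For large $t$, there is a locally Lipschitz function $V\ge0$ such that*
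$$
\sum_iy_i\le CV,\qquad V\to0,\qquad \dot V=\Big(\tfrac23(R-R_c)+o(1)\Big)V. \tag{15}
$$

*Proof.* We first identify quantities that vary slowly despite the switching. Put
$$
a_i=\sqrt{M_i},\qquad \gamma_i=-\frac{\dot F_i}{F_i},\qquad z_i=a_i\gamma_i=-\frac{(\nabla F(x_i),u_i)}{F_i}.
$$
Then
$$
\dot z_i=-Rz_i+\frac{g_i}{a_i},\qquad
g_i=z_i^2+\frac{w_i\|\nabla F(x_i)\|^2-(\nabla^2F(x_i)u_i,u_i)}{F_i}.
$$
The functions $z_i,g_i$ and their time derivatives depend on the state but not on $\alpha$. Since $F\in C^3$ and $F_i$ is comparable to $\|Y\|^2$, they differ by $o(1)$ from the corresponding scale-invariant expressions for (7). On a balanced solution, $z_i=2ra_i$ and $g_i=2rRM_i$ are constant. Hence
$$
y_i\to0,\qquad \gamma_i\to2r,\qquad g_i\to2rR(m_i^\star+\epsilon),\qquad \dot z_i\to0,\qquad \dot g_i\to0 .
$$

Define
$$
\tau=\frac{\sum a_iz_i}{\sum z_i^2}\to\frac1{2r},\qquad \sigma_i=1-\tau\gamma_i\to0,\qquad T=\sum_iM_i\sigma_i^2=\sum_i(a_i-\tau z_i)^2 .
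$$
The choice of $\tau$ gives the first identity below, and the other two follow from it:
$$
\sum_iM_i\sigma_i\gamma_i=0,\qquad \sum_iM_i\sigma_i=T,\qquad \sum_i\tau^2z_i^2\sigma_i=-\sum_iM_i\sigma_i^2(1-\sigma_i)=-T+o(T). \tag{16}
$$

Let $\phi_-$ be the value of $\phi_i$ at a leader. Set
$$
\beta_i=2\tau g_i-\epsilon\phi_--\nu\tau^2z_i^2,
$$
where $\nu(t)$ is chosen so that $\sum\beta_i=\lambda$. By (5), $\nu\to2R-R_c$ and $\beta_i\to R_cm_i^\star>0$.

All velocities tend to zero, so $\dot\phi_-$ and every $\dot\phi_j$ tend to zero. Also, the $\dot m_i$ are bounded and $\sum_{i\in S}\dot m_i\to0$. It follows from (5) that $\dot\lambda\to0$. Likewise,
$$
\frac d{dt}\sum_i a_iz_i=\tfrac12\sum_i\dot m_i\gamma_i+\sum_i a_i\dot z_i\to0 .
$$
Consequently $\dot\tau$, $\dot\nu$ and $\dot\beta_i$ tend to zero.

Now put
$$
U=\tau\sum_i\beta_iy_i,\qquad J=\sum_iy_iM_i\sigma_i\gamma_i=o(U).
$$
Note that $\phi_i-\phi_-=O(F_i-F_-)=o(U)$. By (16),
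$$
\dot T=\sum_i\sigma_i(\dot m_i-2\tau g_i)=\sum_i(\lambda\alpha_i-\beta_i)\sigma_i+(\nu-\phi_-)T+o(T+U).
$$
Since $\dot y_i=-\gamma_i+\sum_j\alpha_j\gamma_j$ and $\sum(\lambda\alpha_i-\beta_i)=0$,
$$
\dot U=-\sum_i(\lambda\alpha_i-\beta_i)\sigma_i+o(U).
$$
Adding these identities gives
$$
\dot T+\dot U=2(R-R_c)T+o(T+U). \tag{17}
$$

It remains to differentiate $J$. The first identity in (16) gives
$$
\sum_i\dot y_iM_i\sigma_i\gamma_i=\frac1\tau\sum_iM_i\sigma_i^2\gamma_i=4r^2T+o(T).
$$
Where $y_i>0$ we have $\alpha_i=0$. There, the derivative of $M_i\sigma_i\gamma_i=(a_i-\tau z_i)z_i$ equals
$$
\tfrac12\dot m_i\gamma_i+o(1)=-r\beta_i+o(1).
$$
Hence $\dot J=2r^2(2T-U)+o(T+U)$. Together with (17), this shows that
$$
V=T+U-\frac{R-R_c}{3r^2}J=(1+o(1))(T+U)
$$
satisfies (15). ∎

**Theorem 3.1.** *Consider a slow solution of (3) that satisfies (A).*

*(i) If $R\le R_c$, the masses converge. There are eigenvalues $\mu_i$ of $A_i$ such that*
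$$
\lim_{t\to\infty}m_i(t)=(1+k\epsilon)\frac{w_i\mu_i}{\sum_{j\in S}w_j\mu_j}-\epsilon>0,\qquad i\in S. \tag{18}
$$
*For $i,j\in S$, we have $F_i/F_j\to1$ and $\dot F_i/F_i\to-2r$, where $r$ is the smaller root of (13). If $R<R_c$, then also*
$$
|\log(F_i/F_j)|\le\exp\Big(-\big(\tfrac23(R_c-R)+o(1)\big)t\Big).
$$

*(ii) If $R>R_c$, the masses do not converge, unless the values $F_i$, $i\in S$, are exactly equal for all large $t$. This exception occurs only from a null set of initial states.*

*Proof.* Part (i) follows from Lemma 3.4 and equations (12), (13) and (15).

For (ii), suppose that the masses converge. Lemmas 3.4 and 3.5 give a function $V\ge0$ that tends to zero and is eventually nondecreasing. Thus $V=0$ for all large $t$, and so all the $y_i$ vanish. By Lemma 2.2, this happens only from a null set. ∎

**Remark 3.2.** Suppose that the weights are equal and that the agents of $S$ approach one minimum whose Hessian is a multiple of the identity. Then (18) gives $m_i\to1/k$. This covers every nondegenerate minimum in one dimension, as well as the global minima of the Rastrigin and Styblinski–Tang functions tested in [1].

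**Remark 3.3.** The threshold is sensitive to agents that carry no mass in the limit. If all agents reach the same value, then $R_c=1$. A single agent left at height $\Delta\gg\epsilon$ lowers the threshold to about $(\epsilon/\Delta)^p$, because it remains in the denominator of every $\eta_i$. At $R=1$, any such agent moves the swarm from case (i) to case (ii).

## 4. Strongly convex objective functions

We now derive slowness from the initial data when the weights are small. This is the regime of [1], whose default weight is $10^{-4}$. Assume that
$$
\mu I\le\nabla^2F\le LI,\qquad \min F=0,\qquad N\ge2,\qquad w_i=w,\qquad 0<\epsilon\le 4w\mu/R^2, \tag{19}
$$
where $\mu>0$. By Lemma 2.1, all agents converge to the minimizer $x^\star$. Hence (A) holds, $R_c=1$ and $K\le L/\mu$.

**Lemma 4.1.** *For every $\Lambda>0$, there is $w_0=w_0(\Lambda,\mu,L,R,N,p)>0$ with the following property. If $w<w_0$ and, at some time $t_0$,*
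$$
0<\max_iE_i(t_0)\le\Lambda wF_-(t_0), \tag{20}
$$
*then the solution is slow.*

*Proof.* Put $b_0=(1+4\mu/R^2)^{-1/2}$ and $H=\log^2(1/w)$. By increasing $\Lambda$, we may assume that $\Lambda\ge6$ and $\Lambda>4L/(\mu b_0)^2$. Constants below depend only on $\Lambda,\mu,L,R,N,p$.

Replace $t_0$ by a time at which $F_-$ attains its maximum on $[t_0,\infty)$. This preserves (20). Put $g=F_-(t_0)$ and $I=[t_0,t_0+H]$. For $t\ge t_0$, with $a_i=\sqrt{M_i}$, the energy law gives
$$
F_-\le g,\qquad F_i\le\Lambda g,\qquad |\dot F_i|\le \frac{C\sqrt w\,g}{a_i},\qquad \eta_i\ge\frac{F_i-F_-}{\Lambda g}.
$$

*Step 1: $F_-(t_0+H)\ge g/2$ for small $w$.* Define
$$
f_i=\min(F_i/g,1),\qquad f_-=F_-/g,\qquad \Phi=\sum_i m_if_i,\qquad D=\Phi-f_-\ge0 .
$$
Then $\Phi(t_0)=1$ and $D(t_0)=0$. The mass equation gives
$$
-C\sqrt w-D\le\dot\Phi\le C\sqrt w .
$$
Since $\lambda\alpha_i/a_i\le2\dot a_i+a_i$,
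$$
\int_I\lambda|\dot f_-|\le C\sqrt w\sum_i\int_I(2\dot a_i+a_i)\le C\sqrt w\,H .
$$
Let $\bar p=\max(p,1)$. Jensen's inequality gives $\lambda\ge(D/\Lambda)^{\bar p}$. Hence
$$
\frac d{dt}D^{\bar p+1}\le C\sqrt w+C\lambda|\dot f_-|,
$$
and so $D\le C(\sqrt w\,H)^{1/(\bar p+1)}$ on $I$. It follows that, on $I$,
$$
f_-\ge1-C\sqrt w\,H-C(H+1)(\sqrt w\,H)^{1/(\bar p+1)}.
$$
The right side tends to one as $w\to0$.

*Step 2: $E_i(t_0+H)\le\Lambda wg/2$ for every $i$ and small $w$.* Suppose that this fails for an agent, and omit its index. Then $E>\Lambda wg/2$ throughout $I$. Put
$$
P=\frac{u}{\sqrt{wg}},\qquad G=\frac{\nabla F(x)}{\sqrt g},\qquad b=\sqrt{w/M}.
$$
We have
$$
\dot P=-RP-bG,\qquad \dot G=b\,\nabla^2F(x)P,\qquad \int_{t_0}^\infty\|P\|^2\le\frac\Lambda R .
$$
Also $\|P\|^2\le2\Lambda$ and $\|G\|^2\le2L\Lambda$. On $I$, strong convexity gives $\|G\|^2\ge\mu(\Lambda-\|P\|^2)$.

We first show that the agent is light during most of $I$. At times in $I$ with $\|P\|\le1$, we have $F>(\Lambda-1)g/2$. The agent is then not a leader and has $\eta\ge\frac14$, so $\dot m\le-4^{-p}m$.

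Suppose instead that $\|P(t)\|>1$ and $m(t)>w$. Since $\dot m\ge-m$, we have $b\le2$ on $[t,t+1]$. Thus $\|P\|\ge\frac12$ on $[t,t+c]$ for a constant $c>0$. By the integral bound on $P$, all such times are covered by at most $C$ intervals of length $2c$.

In each remaining subinterval of $I$, the mass decays at rate at least $4^{-p}$ whenever it exceeds $w$. The set $\{t\in I:m(t)>w\}$ therefore has measure at most $C\log(1/w)$, which is less than $H/2$ for small $w$. Outside this set $b\ge b_0$, by (19). Hence
$$
\int_I\min(b,1)\ge b_0H/2. \tag{21}
$$

Now let $\omega=\min(1,1/b)$. Since $\dot\omega\ge-\frac12$, we have $\int_I(\dot\omega)_+\le1+H/2$. The function $\omega$ increases only when the agent leads, and then $\|G\|^2\le2L$. Integrate the identity
$$
\frac d{dt}\big[\omega(G,P)\big]=\omega b\big[(\nabla^2F(x)P,P)-\|G\|^2\big]+(\dot\omega-R\omega)(G,P)
$$
over $I$, and use $\int_I\|P\|\le C\sqrt H$. This yields
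$$
\mu\Lambda\int_I\min(b,1)\le\sqrt{L\Lambda}\,H+C\sqrt H .
$$
For small $w$, this contradicts (21) and the choice of $\Lambda$.

*Step 3: iteration.* By Steps 1 and 2, condition (20) holds again at time $t_0+H$. Repeating the argument gives times $t_n\ge t_0+nH$ with $F_-(t_n)\ge2^{-n}g$. The left side of (6) is therefore at least $-(\log2)/H$. This exceeds $-R/K$ for small $w$. ∎

**Theorem 4.1.** *Let $F$, $N$ and the parameters satisfy (19). Let $\mathcal K$ be a compact set of initial states $(x,v,m)$ with positive masses. Suppose that one of the following holds throughout $\mathcal K$:*

*(a) $R>\frac12$, and none of the segments $\{x_i+\theta v_i:0\le\theta\le(R-\frac12)^{-1}\}$ contains $x^\star$;*

*(b) $v_i=0$ and $x_i\ne x^\star$ for every $i$.*

*Then there is $w_0>0$, independent of $\epsilon$, such that the following holds for $w<w_0$.*

*(i) If $R\le1$, the masses of every solution starting in $\mathcal K$ converge to positive limits of the form (18).*

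*(ii) If $R>1$, the masses of a solution starting in $\mathcal K$ do not converge, unless all agents are eventually exactly tied. In particular, they fail to converge for almost every initial state in $\mathcal K$.*

*Proof.* By Theorem 3.1 and Lemma 4.1, it suffices to verify (20) with $\Lambda$ independent of $w$ and $\epsilon$. In case (b), take $t_0=0$.

In case (a), take $t_0=\log(1/w)/(2R)$. We have $M_i(t)\ge M_i(0)e^{-t}$. As long as agent $i$ stays within distance one of its segment, integration of (3) gives
$$
u_i(t)=e^{-Rt}u_i(0)+O(we^{t/2}),\qquad x_i(t)=x_i(0)+\theta_i(t)v_i(0)+O(we^{t}),
$$
where
$$
0\le\theta_i(t)=\int_0^te^{-Rt'}\sqrt{\frac{M_i(0)}{M_i(t')}}\,dt'\le\frac1{R-\frac12}.
$$
Since $we^{t_0}=w^{1-1/(2R)}\to0$, these estimates hold up to time $t_0$ for small $w$. They give $\|u_i(t_0)\|\le C\sqrt w$ and $c\le F_i(t_0)\le C$, uniformly on $\mathcal K$, with $c>0$. This proves (20). ∎

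**Remark 4.1.** For $d\ge2$, the segment condition in (a) holds on an open set of full measure. The restriction $R>\frac12$ includes the three friction values $0.6$, $1$ and $1.2$ reported in [1]. They lie below, at and above the threshold, respectively.

## 5. Conclusion

When several agents of a slow SBI solution share the best value, the winner-takes-all equilibrium gives way to one of two behaviors. Up to and including the friction $R_c$, the agents equalize their values and divide the mass according to (18). Above $R_c$, the mass keeps moving between them, except from a null set of initial states. For strongly convex objectives with small weights, the threshold is $R=1$.

Three questions remain open. We have not classified the solutions that violate (6). When a Hessian has distinct eigenvalues, we have not proved that almost every solution selects the smallest one in (18). Finally, our results concern the continuous system, and the fixed-step schemes of [1] require a separate analysis.
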